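# Learning without Recall: Exact Thresholds and a Speed Limit for Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-linear rule of Rahimian and Jadbabaie (2015) in which memoryless agents keep their own log-beliefs at full weight and add time-varying multiples of their neighbors' log-beliefs. The state and signal spaces are finite, the likelihoods are positive, and the weights are deterministic and nonnegative. In the original setting of a common weight schedule on a strongly connected network with identifiable states, we show that almost sure learning is equivalent to the divergence of two explicit series. Summability of the weights, previously stated to be necessary, is not: normalized weights $c/t$ lead to learning exactly when $0<c\le1$. The result rests on a criterion and an exact rate that hold for arbitrary link weights. For link-dependent power laws on such a network, the criterion becomes a finite cycle and eigenvalue test. We also determine which regular super-exponential rates can be attained by all agents together: false beliefs can decay like $\exp(-\Theta(f_t))$ if and only if $\sum_t1/f_t=\infty$.

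## 1. Introduction & Background

An agent who hears her neighbors' opinions, but does not remember how they were formed, cannot separate new evidence from evidence she has already used. If she adds their reports to her own belief, then early signals travel around the network and return to be counted again. Listening too much makes these signals decisive, while listening too little keeps information from reaching those who need it. This paper locates both boundaries.

Much of the non-Bayesian literature, following DeGroot (1974) and Jadbabaie et al. (2012), avoids this amplification by letting agents average. Molavi et al. (2018) prove learning for unanimous (averaging) rules whose weights on neighbors decay more slowly than $1/t$, and their supplement extends this sufficient condition to a broader notion of unanimity. Uribe and Jadbabaie (2018) treat decaying stochastic weights on time-varying graphs. Oukaci et al. (2026) allow heterogeneous, time-varying aggregation functions that are homogeneous of degree one. For constant amplifying weights, failure of learning is shown by Rahimian and Jadbabaie (2016) and by Molavi et al. (2018).

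The closest work is Rahimian and Jadbabaie (2015), who introduce the additive rule with a vanishing normalized weight $x_t$. Write
$$M_k^{(\tau)}=\sum_{\tau<u_1<\dots<u_k}x_{u_1}\cdots x_{u_k},\qquad M_0^{(\tau)}=1.$$
Their main result concerns a strongly connected, aperiodic graph $\mathcal G$ with identifiable states. It says that all agents learn if
$$\sum_t x_t<\infty\qquad\text{and}\qquad\sum_\tau\ \sum_{k\ge\operatorname{diam}(\mathcal G)+1}M_k^{(\tau)}=\infty .$$
They also state that the first condition is necessary.

Our first contribution is the exact form of this theorem. Without assuming aperiodicity, we show that all agents learn **if and only if**
$$\sum_t\ \prod_{u\le t}\frac1{1+x_u}=\infty\qquad\text{and}\qquad\sum_\tau M_D^{(\tau)}=\infty .$$
Here $D\le\operatorname{diam}(\mathcal G)$ is the largest distance that information about a pair of states must travel (Theorem 2). In particular, the necessity claim is incorrect. It was based on the growth of the variance of the log-beliefs, but their mean can outgrow their fluctuations.

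The other contributions go beyond a common schedule. Theorem 1 characterizes learning, and gives its exact rate, for every deterministic sequence of nonnegative weight matrices. Theorem 3 gives a speed limit for this whole class. On strongly connected networks with identifiable states, the log-beliefs of all agents can diverge toward the truth at order $t\log t$. No weights that learn under every state achieve order $t(\log t)^{1+\epsilon}$ for all agents. On the same networks, Theorem 4 settles the case in which each link follows its own power law, including all boundary cases.

Several tools are classical. Summation by parts against monotone weights is standard for weighted strong laws, cf. Etemadi (2006). Our centrality sequences are an unnormalized version of the absolute probability sequences of Kolmogorov (1936), which Uribe and Jadbabaie (2018) use for averaging rules. Subsection 3.4 combines a max-plus scaling in the spirit of Akian et al. (1998) with a near-identity change of variables of the kind used by Benzaid and Lutz (1987).

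## 2. The Learning without Recall Model

**Notation.** The agents $[n]=\{1,\dots,n\}$, $n\ge2$, are the vertices of a directed graph $\mathcal G=([n],\mathcal E)$. An edge $(j,i)$ means that $i$ can observe $j$, and we then write $j\in\mathcal N(i)$. The adjacency matrix $A$ has $A_{ij}=1$ for such pairs and zeros elsewhere, and $\rho$ is its spectral radius. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. Inequalities and absolute values are entrywise. We write $a_t\sim a'_t$ if the ratio tends to one. The letter $C$ denotes positive constants that do not depend on time. The Perron–Frobenius facts that we use are in Horn and Johnson (2013, Chapter 8).

**Signals and Environment.** The state lies in a finite set $\Theta$ with at least two elements. At each time $t\ge0$, agent $i$ receives a signal $\mathbf s_{i,t}$ from a finite set. Under the law $\mathbb P_\theta$ of state $\theta$, the signals are independent across agents and times, and $\mathbf s_{i,t}$ has a strictly positive distribution $\ell_i(\cdot\mid\theta)$. The states are *identifiable* if every two of them have different likelihoods for some agent.

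**Beliefs.** Agent $i$ has a full-support prior $\nu_i$ and starts from $\boldsymbol\mu_{i,0}(\cdot)\propto\nu_i(\cdot)\ell_i(\mathbf s_{i,0}\mid\cdot)$. At time $t\ge1$ she uses her last belief as her prior. She treats the report of neighbor $j$ as a one-step Bayesian update of an imputed prior $\boldsymbol\xi_{i,j}(\cdot,t)$, so that it contributes the factor $\boldsymbol\mu_{j,t-1}(\cdot)/\boldsymbol\xi_{i,j}(\cdot,t)$. The choice $\boldsymbol\xi_{i,j}(\cdot,t)\propto\boldsymbol\mu_{j,t-1}(\cdot)^{1-w_{ij}(t)}$ gives
$$\boldsymbol\mu_{i,t}(\hat\theta)\ \propto\ \ell_i(\mathbf s_{i,t}\mid\hat\theta)\,\boldsymbol\mu_{i,t-1}(\hat\theta)\prod_{j\in\mathcal N(i)}\boldsymbol\mu_{j,t-1}(\hat\theta)^{w_{ij}(t)}.\tag{1}$$
Throughout, the matrices $W_t=[w_{ij}(t)]$ are deterministic and nonnegative, and they vanish off the edges. The rule of Rahimian and Jadbabaie (2015) is the case $W_t=x_tB$, with $B=A/\rho$ and $0<x_t<\rho$.

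Agent $i$ *learns* if, for every $\theta\in\Theta$, we have $\boldsymbol\mu_{i,t}(\theta)\to1$ almost surely under $\mathbb P_\theta$. This is the same as almost sure learning when nature draws the state from a full-support distribution. *Learning in probability* is defined likewise.

## 3. Asymptotic Analysis of Learning with Additive Log-Linear Updates

Fix an ordered pair of distinct states $(\theta,\check\theta)$, and work under $\mathbb P_\theta$ unless stated otherwise. Suppressing the pair from the notation, put
$$\boldsymbol\phi_{i,t}=\log\frac{\boldsymbol\mu_{i,t}(\check\theta)}{\boldsymbol\mu_{i,t}(\theta)},\qquad\boldsymbol\lambda_{i,t}=\log\frac{\ell_i(\mathbf s_{i,t}\mid\check\theta)}{\ell_i(\mathbf s_{i,t}\mid\theta)},\qquad\psi_i=\log\frac{\nu_i(\check\theta)}{\nu_i(\theta)}.$$
Agent $i$ learns exactly when $\boldsymbol\phi_{i,t}\to-\infty$ almost surely for every pair.

Let $b_i=-\mathbb E_\theta\boldsymbol\lambda_{i,t}\ge0$ be the Kullback–Leibler divergence of agent $i$, and call $\mathcal I=\{j:b_j>0\}$ the *informed set* of the pair. For $j\notin\mathcal I$ the variable $\boldsymbol\lambda_{j,t}$ is identically zero, and for $j\in\mathcal I$ it takes both signs. Hence there is a constant $\Gamma$ with $|\boldsymbol\lambda_t|\le\Gamma b$ for all signals.

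Set $P^{(t,\tau)}=(I+W_t)\cdots(I+W_{\tau+1})$ and $P^{(t,t)}=I$. Then (1) becomes
$$\boldsymbol\phi_t=(I+W_t)\boldsymbol\phi_{t-1}+\boldsymbol\lambda_t=P^{(t,0)}\psi+\sum_{\tau=0}^tP^{(t,\tau)}\boldsymbol\lambda_\tau.\tag{2}$$
We compare the accumulated evidence with the amplification of the initial opinions. These are measured by the deterministic vectors
$$R_t=\sum_{\tau=0}^tP^{(t,\tau)}b,\qquad G_t=P^{(t,0)}\mathbf 1\ge\mathbf 1.\tag{3}$$

Under (1), an older signal never has less weight than a newer signal of the same agent. Indeed, for $\tau<t$,
$$\Delta^{(t,\tau)}:=P^{(t,\tau)}-P^{(t,\tau+1)}=P^{(t,\tau+1)}W_{\tau+1}\ge0 .$$
Put $\Delta^{(t,t)}=I$ and $\mathbf V_\tau=\psi+\sum_{u=0}^\tau(\boldsymbol\lambda_u+b)$. Since $\sum_{\tau=u}^t\Delta^{(t,\tau)}=P^{(t,u)}$, we have
$$\boldsymbol\phi_t+R_t=\sum_{\tau=0}^t\Delta^{(t,\tau)}\mathbf V_\tau,\qquad R_t=\sum_{\tau=0}^t(\tau+1)\Delta^{(t,\tau)}b,\qquad G_t=\sum_{\tau=0}^t\Delta^{(t,\tau)}\mathbf 1 .$$
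For each $\epsilon>0$, the strong law gives an almost surely finite $\mathbf C_\epsilon$ such that $|\mathbf V_\tau|\le\epsilon(\tau+1)b+\mathbf C_\epsilon\mathbf 1$ for all $\tau$. This includes the coordinates outside $\mathcal I$, which are constant. Therefore
$$|\boldsymbol\phi_t+R_t|\le\epsilon R_t+\mathbf C_\epsilon G_t\qquad\text{for all }t.\tag{4}$$
In particular, for each agent $i$,
$$R_{i,t}/G_{i,t}\to\infty\quad\Longrightarrow\quad\boldsymbol\phi_{i,t}\sim-R_{i,t}\to-\infty\quad\text{almost surely.}\tag{5}$$

### 3.1 Arbitrary Weights

We first show that the condition in (5) is necessary when all agents are to learn. No connectivity is assumed here. Let $r_t=\min_iR_{i,t}/G_{i,t}$. Since
$$R_t\ge(I+W_t)R_{t-1}\ge r_{t-1}G_t,$$
the sequence $r_t$ is nondecreasing, with a limit $r_\infty\in[0,\infty]$.

Call a sequence of nonnegative vectors $(\pi_t)_{t\ge0}$ a *centrality sequence* if
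$$\pi_{t-1}^T=\pi_t^T(I+W_t)\quad(t\ge1),\qquad\pi_0^T\mathbf 1=1 .$$
Every such sequence satisfies
$$\pi_t^TG_t=1,\qquad\pi_t^TR_t=\sum_{\tau\le t}\pi_\tau^Tb.\tag{6}$$
It follows that $r_\infty\le\sum_\tau\pi_\tau^Tb$.

To construct a sequence that attains equality, choose an agent $i$ and times $t_k\to\infty$ at which $i$ attains the minimum defining $r_{t_k}$. Let $\pi^{(k)}_{j,\tau}=P^{(t_k,\tau)}_{ij}/G_{i,t_k}$ for $\tau\le t_k$, and let it be zero for $\tau>t_k$. These numbers lie in $[0,1]$ because $P^{(t,\tau)}\le P^{(t,0)}$. After passing to a subsequence, they converge for every $j$ and $\tau$ to limits $\pi_{j,\tau}$.

Each $\pi^{(k)}$ satisfies the normalization, and it satisfies the recursion up to time $t_k$. Hence $\pi$ is a centrality sequence. Also $\sum_\tau(\pi^{(k)}_\tau)^Tb=r_{t_k}$, so Fatou's lemma gives $\sum_\tau\pi_\tau^Tb\le r_\infty$. We conclude that
$$r_\infty=\min_{\pi}\sum_{\tau\ge0}\pi_\tau^Tb,\tag{7}$$
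where the minimum is over centrality sequences and is attained by the one just constructed.

Suppose now that $0<r_\infty<\infty$. The nonnegative arrays $(b_j\pi^{(k)}_{j,\tau})_{j,\tau}$ converge entrywise, and their sums converge to the finite sum of the limit. By Scheffé's lemma they converge in $\ell^1$. Since $|\boldsymbol\lambda_\tau|\le\Gamma b$, equation (2) gives, for every signal sequence,
$$\frac{\boldsymbol\phi_{i,t_k}}{G_{i,t_k}}\longrightarrow\mathbf Z:=\pi_0^T\psi+\sum_{\tau\ge0}\pi_\tau^T\boldsymbol\lambda_\tau .$$
Some $\pi_{j,\tau}$ with $j\in\mathcal I$ is positive, so $\mathbf Z$ is not identically zero. Its series converges uniformly. Thus $\mathbf Z$ has a fixed strict sign on some event that prescribes finitely many signals, and this event has positive probability under every state.

If that sign is positive, then on the event we eventually have $\boldsymbol\mu_{i,t_k}(\theta)<1/2$, so learning in probability fails under $\theta$. If it is negative, learning in probability fails under $\check\theta$.

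Finally, if $r_\infty=0$, then $R_{i,t_k}=0$ and $\boldsymbol\phi_{i,t_k}$ does not depend on the signals. It cannot tend to $-\infty$ under $\theta$ and to $+\infty$ under $\check\theta$. Together with (5) and (7), this proves the following.

**Theorem 1.** *For any deterministic weights $W_t\ge0$ and any full-support priors, the following are equivalent.*

1. *All agents learn.*
2. *All agents learn in probability.*
3. *For every pair of states, $\min_iR_{i,t}/G_{i,t}\to\infty$.*
4. *For every pair of states and every centrality sequence, $\sum_t\sum_{j\in\mathcal I}\pi_{j,t}=\infty$.*

*When these conditions hold, $\boldsymbol\phi_{i,t}\sim-R_{i,t}$ almost surely for every agent and every pair.*

Thus whether all agents learn does not depend on the priors, and it depends on the likelihoods only through the informed sets.

### 3.2 Agents who Share a Common Schedule

Let $\mathcal G$ be strongly connected, let the states be identifiable, and let $W_t=x_tB$ with $0\le x_t\le\rho$. Let $\alpha$ and $v$ be the positive left and right Perron vectors of $B$, normalized by $\alpha^T\mathbf 1=\alpha^Tv=1$. Define
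$$\Pi_t=\prod_{u=1}^t(1+x_u),\qquad S_t=\sum_{\tau=0}^t\frac1{\Pi_\tau},\qquad K^{(t,\tau)}=\frac{\Pi_\tau}{\Pi_t}P^{(t,\tau)} .$$

The matrix $Q=(I+A)/(1+\rho)$ is primitive even when $\mathcal G$ is periodic. Hence there are $\zeta>0$ and a norm on the invariant subspace $\{z:\alpha^Tz=0\}$ in which $Q$ has norm at most $1-\zeta\rho$. Moreover,
$$\frac{I+xB}{1+x}=(1-p)I+pQ,\qquad p=\frac{x(1+\rho)}{\rho(1+x)}\in[x/\rho,1].$$
This matrix fixes $v$ and has norm at most $1-\zeta x$ on the subspace. Multiplying such factors gives
$$\|K^{(t,\tau)}-v\alpha^T\|\le C\exp\Big(-\zeta\sum_{u=\tau+1}^tx_u\Big).\tag{8}$$
We distinguish three cases.

*Case 1: $\sum_tx_t=\infty$ and $S_\infty=\infty$.* By (8), $G_t/\Pi_t\to v$. For every fixed $m$ we also have
$$\frac{R_t}{\Pi_t}\ge\sum_{\tau\le m}\frac{K^{(t,\tau)}b}{\Pi_\tau}\longrightarrow S_m(\alpha^Tb)\,v .$$
Letting $m\to\infty$ shows that $r_t\to\infty$ for every pair. All agents learn.

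*Case 2: $S_\infty<\infty$.* This forces $\sum_tx_t=\infty$. The sequence $\pi_t=\alpha/\Pi_t$ is a summable centrality sequence, so by Theorem 1 not all agents learn. To see what happens instead, define the discounted score
$$\mathbf H(\hat\theta)=\sum_j\alpha_j\Big(\log\nu_j(\hat\theta)+\sum_{\tau\ge0}\frac{\log\ell_j(\mathbf s_{j,\tau}\mid\hat\theta)}{\Pi_\tau}\Big).$$
By (2), (8) and dominated convergence, for any two states and every signal sequence,
$$\frac1{\Pi_t}\log\frac{\boldsymbol\mu_{i,t}(\theta')}{\boldsymbol\mu_{i,t}(\theta'')}\longrightarrow v_i\big(\mathbf H(\theta')-\mathbf H(\theta'')\big).$$

We use a theorem of Lévy (1931): an almost surely convergent series of independent discrete random variables has no atoms if the product of the largest atoms of its terms is zero. For $\theta'\ne\theta''$, the terms of $\mathbf H(\theta')-\mathbf H(\theta'')$ indexed by $\tau$ are rescaled copies of one variable. That variable is nonconstant under every state, by identifiability and positivity of the likelihoods. So ties have probability zero, and all beliefs converge almost surely to the point mass at the maximizer of $\mathbf H$.

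*Case 3: $\sum_tx_t<\infty$.* Now the matrices $P^{(t,\tau)}$ are uniformly bounded, and they increase to limits $P^{(\infty,\tau)}$. Let $X_\tau=\sum_{u>\tau}x_u$, and define $M_k^{(t,\tau)}$ like $M_k^{(\tau)}$ with the extra restriction $u_k\le t$. Then
$$P^{(t,\tau)}=\sum_kM_k^{(t,\tau)}B^k,\qquad M^{(t,\tau)}_{d+k}\le M_d^{(t,\tau)}\frac{X_\tau^k}{k!}.\tag{9}$$
Let $d_i$ be the length of a shortest directed path from $\mathcal I$ to $i$. The number $[B^kb]_i$ is zero for $k<d_i$ and positive for $k=d_i$. Hence, uniformly in $t$,
$$[P^{(t,\tau)}b]_i=M_{d_i}^{(t,\tau)}\big([B^{d_i}b]_i+O(X_\tau)\big).$$

Suppose that $\sum_\tau M_{d_i}^{(\tau)}=\infty$. Any fixed number of values of $\tau$ contribute a bounded amount to $R_{i,t}$, and $X_\tau\to0$. Since $G_t$ is bounded, (5) gives
$$-\boldsymbol\phi_{i,t}\sim R_{i,t}\sim[B^{d_i}b]_i\sum_{\tau\le t}M_{d_i}^{(t,\tau)}\to\infty\quad\text{almost surely.}\tag{10}$$
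If instead $\sum_\tau M_{d_i}^{(\tau)}<\infty$, then $\sum_\tau[P^{(\infty,\tau)}b]_i<\infty$. Dominated convergence in (2) then shows that $\boldsymbol\phi_{i,t}$ has a finite limit for every signal sequence.

Let $D$ be the maximum of $d_i$ over all agents and pairs of states. In Case 3, inequality (9) shows that divergence of $\sum_\tau M_D^{(\tau)}$ implies divergence for every smaller index, and $S_\infty=\infty$ holds automatically. In Cases 1 and 2, $\sum_\tau M_D^{(\tau)}=\infty$ holds automatically. The three cases therefore combine as follows.

**Theorem 2.** *Let $\mathcal G$ be strongly connected, let the states be identifiable, and let $W_t=x_tB$ with $0\le x_t\le\rho$. Then all beliefs converge almost surely, and all agents learn if and only if*
$$\sum_t\frac1{\Pi_t}=\infty\qquad\text{and}\qquad\sum_\tau M_D^{(\tau)}=\infty .$$
*If the first series converges, all agents become certain of the same state, and under at least one true state they are wrong with positive probability. If $\sum_tx_t<\infty$, then for each agent and pair, (10) holds when $\sum_\tau M_{d_i}^{(\tau)}=\infty$, and otherwise $\boldsymbol\phi_{i,t}$ has a finite limit.*

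For example, let $x_t=ct^{-a}$ for large $t$, with $a,c>0$. If $a<1$, then $\Pi_t$ grows faster than every power. If $a=1$, it has order $t^c$. If $a>1$, then $M_D^{(\tau)}$ has order $\tau^{D(1-a)}$. So all agents learn exactly when
$$a=1\text{ and }c\le1,\qquad\text{or}\qquad1<a\le1+1/D,$$
with $1/0=\infty$. The earlier sufficient condition covers $1<a\le1+1/(\operatorname{diam}(\mathcal G)+1)$.

### 3.3 The Fastest Rates of Learning

With summable weights we have $R_t=O(t)$, so beliefs converge at most exponentially fast. We now determine how much faster they can converge.

*The limit.* Consider arbitrary $W_t\ge0$ under which all agents learn, and put $\kappa_\tau=\max_{j\in\mathcal I}b_j/R_{j,\tau}$. Then $b\le\kappa_\tau R_\tau$, and $P^{(t,\tau)}R_\tau\le R_t$ for $\tau\le t$. Hence, for $m\le t$,
$$R_t-P^{(t,m)}R_m=\sum_{\tau=m+1}^tP^{(t,\tau)}b\le\Big(\sum_{\tau=m+1}^t\kappa_\tau\Big)R_t.\tag{11}$$
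If $\sum_\tau\kappa_\tau$ were finite, we could choose $m$ with $\sum_{\tau>m}\kappa_\tau\le1/2$. This would give
$$R_t\le2P^{(t,m)}R_m\le2\|R_m\|\,G_t\qquad(t\ge m),$$
contrary to Theorem 1. Consequently, some informed agent $j$ has $\sum_t1/R_{j,t}=\infty$. For this agent, $\liminf_tR_{j,t}/f_t=0$ whenever $f_t>0$ and $\sum_t1/f_t<\infty$.

*Attaining the limit.* Call a positive sequence $f_t$ a *regular superlinear rate* if $f_t/t$ is eventually nondecreasing and tends to infinity, and $f_t/f_{t-1}\to1$. Suppose also that $\sum_t1/f_t=\infty$. In the setting of Subsection 3.2, take
$$x_t=\frac{f_t-f_{t-1}-1}{f_{t-1}}$$
for large $t$, and $x_t=\rho/2$ before. Then $x_t\to0$, and eventually $x_t\ge1/(t-1)-1/f_{t-1}\ge1/(2t)$. The schedule therefore takes values in $(0,\rho)$. For large $t$,
$$\frac{\Pi_t}{f_t}=\Big(1-\frac1{f_t}\Big)\frac{\Pi_{t-1}}{f_{t-1}},\qquad\frac{f_t}{\Pi_t}-\frac{f_{t-1}}{\Pi_{t-1}}=\frac1{\Pi_t}.$$
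These identities give $S_t\sim f_t/\Pi_t\to\infty$, so all agents learn by Case 1.

Fix $\epsilon\in(0,1)$ and put $m=\lfloor\epsilon t\rfloor$. Since $f_u/u\to\infty$,
$$S_m/S_t\sim\prod_{u=m+1}^t(1-1/f_u)\to1 .$$
Now $R_t/(\Pi_tS_t)$ is the average of the bounded vectors $K^{(t,\tau)}b$ with weights $1/(\Pi_\tau S_t)$. The indices $\tau>m$ carry vanishing total weight. For $\tau\le m$ we have $\sum_{u=\tau+1}^tx_u\ge\frac12\log(1/\epsilon)-o(1)$. By (8),
$$\limsup_{t\to\infty}\Big\|\frac{R_t}{\Pi_tS_t}-(\alpha^Tb)v\Big\|\le C\epsilon^{\zeta/2},$$
with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ gives $R_t/f_t\to(\alpha^Tb)v$.

*The cost in reliability.* Return to arbitrary weights under which all agents learn, and suppose that $R_{j,t}/t\to\infty$ for every $j\in\mathcal I$. Then $\kappa_t=o(1/t)$. With $m=\lfloor\epsilon t\rfloor$, the sum $\eta_t=\sum_{\tau=m+1}^t\kappa_\tau$ therefore tends to zero.

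Each informed agent has a signal that favors $\check\theta$. So there is $\gamma>0$ such that $p_0:=\mathbb P_\theta\{\boldsymbol\lambda_0\ge\gamma b\}$ is positive. On the event that $\boldsymbol\lambda_\tau\ge\gamma b$ for all $\tau\le m$, equations (2) and (11) give
$$\boldsymbol\phi_t\ge\big(\gamma(1-\eta_t)-\Gamma\eta_t-\|\psi\|/r_t\big)R_t>0$$
for all large $t$. This event has probability $p_0^{\lfloor\epsilon t\rfloor+1}$, and $\epsilon$ is arbitrary. Using $\boldsymbol\phi_{i,t}\sim-R_{i,t}$, we can state these three conclusions in terms of beliefs.

**Theorem 3.**

1. *Suppose that all agents learn under deterministic weights $W_t\ge0$. For each pair of states there is an informed agent $j$ such that $\liminf_t|\boldsymbol\phi_{j,t}|/f_t=0$ almost surely, for every positive sequence with $\sum_t1/f_t<\infty$.*
2. *Let $\mathcal G$ be strongly connected and the states identifiable. For every regular superlinear rate with $\sum_t1/f_t=\infty$, there is a common schedule $x_t\in(0,\rho)$ under which $\boldsymbol\phi_{i,t}/f_t\to-v_i\,\alpha^Tb<0$ almost surely, for every agent and every pair.*
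3. *Suppose that all agents learn and that, for some pair, $\boldsymbol\phi_{j,t}/t\to-\infty$ almost surely for every informed $j$. Then for this pair*
$$\mathbb P_\theta\{\boldsymbol\mu_{i,t}(\check\theta)>\boldsymbol\mu_{i,t}(\theta)\text{ for all }i\}=e^{-o(t)} .$$

Thus the whole network can attain the rate $t\log t\log\log t$, but not $t(\log t)^{1+\epsilon}$. Part 3 shows that super-exponential confidence throughout the network rules out an exponentially small probability of error.

### 3.4 Links that Follow Different Power Laws

Let $\mathcal G$ again be strongly connected and the states identifiable. On each edge $(j,i)$, suppose that
$$w_{ij}(t)=\beta_{ij}(t)\,t^{g_{ij}-1},\qquad\sum_{u=1}^t\beta_{ij}(u)=c_{ij}t+O(t^{1-\delta}).\tag{12}$$
Here $g_{ij}$ is real, $c_{ij}$ and $\delta$ are positive, and $\beta_{ij}(t)$ is nonnegative and bounded. This covers exact power laws, as well as links that are active only periodically. We call $g_{ij}$ the *gain* of the edge. The gain of a walk is the sum of the gains of its edges, and the empty walk has gain zero.

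*A cycle of positive gain.* If such a cycle exists, then every agent $j$ is the endpoint of a walk of gain at least $2$. Suppose that this walk has $k$ edges. Divide $(t/2,t]$ into $k$ equal intervals. In the expansion of $P^{(t,0)}$, keep only the terms that traverse the $l$-th edge during the $l$-th interval for each $l$.

By (12), for large $t$ the weights of an edge of gain $g$ sum to at least $t^g/C$ over such an interval. Hence $G_{j,t}\ge t^2/C$. By (6), every centrality sequence has $\pi_{j,t}\le1/G_{j,t}$ and is therefore summable. Theorem 1 shows that not all agents learn.

*Rescaling.* Assume from now on that no cycle has positive gain. Define the finite numbers
$$h_i=1+\max\{\text{gain of a walk from }\mathcal I\text{ to }i\}.$$
Then $h_j\ge1$ on $\mathcal I$, and $h_i\ge h_j+g_{ij}$ on every edge $(j,i)$. Call the edge *tight* if equality holds, and set
$$L=\big[c_{ij}\,1_{\{(j,i)\text{ is tight}\}}\big]-\operatorname{diag}(h),\qquad b^*_j=b_j\,1_{\{h_j=1\}},\qquad Y(u)=\int_0^ue^{sL}b^*\,ds .$$
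Let $\sigma$ be the largest real part of an eigenvalue of $L$.

Adding a large multiple of $I$ makes $L$ nonnegative, so $e^{uL}\ge0$ for $u\ge0$. By Perron–Frobenius theory, $\sigma$ is an eigenvalue with a nonzero left eigenvector $q\ge0$, and no other eigenvalue has real part $\sigma$. A walk attaining the maximum in $h_i$ starts at an informed agent $j$ with $h_j=1$ and uses only tight edges, since otherwise one of its initial segments could be improved. It follows that $e^{uL}b^*$ is strictly positive for $u>0$.

Decrease $\delta$ so that it is at most $1$, and at most every positive number among $h_i-h_j-g_{ij}$ for $(j,i)\in\mathcal E$ and $h_j-1$ for $j\in\mathcal I$. Let $F_t=\operatorname{diag}(t^{-h_i})$ and, for $t\ge2$, let $N_t=F_t(I+W_t)F_{t-1}^{-1}\ge0$. Its entries are
$$[N_t]_{ij}=(1-1/t)^{h_j}\big(1_{\{i=j\}}+w_{ij}(t)\,t^{h_j-h_i}\big).$$
Let $E_t$ have entries $\beta_{ij}(t)-c_{ij}$ on tight edges and zeros elsewhere. Then
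$$N_t=I+\frac{L+E_t}{t}+O(t^{-1-\delta}),\qquad F_tb=\frac{b^*}{t}+O(t^{-1-\delta}).$$
Summation by parts in (12) shows that $U_t=\sum_{u>t}E_u/u$ converges and is $O(t^{-\delta})$. Write $a^L=e^{L\log a}$ and $T_t=(t/(t-1))^L=I+L/t+O(t^{-2})$. Since $U_{t-1}=U_t+E_t/t$, we obtain
$$(I+U_t)N_t=T_t(I+U_{t-1})+O(t^{-1-\delta}).\tag{13}$$
For large $t$, the vectors $y_t=(I+U_t)F_tR_t$ and $z_t=(I+U_t)F_tG_t$ therefore satisfy
$$\begin{aligned}y_t&=T_ty_{t-1}+b^*/t+O\big(t^{-1-\delta}(1+\|y_{t-1}\|)\big),\\ z_t&=T_tz_{t-1}+O\big(t^{-1-\delta}\|z_{t-1}\|\big).\end{aligned}\tag{14}$$

To bound the errors, put $\omega=\max(\sigma,0)+\delta/2$ and use the norm $\|y\|_*=\sup_{u\ge0}e^{-\omega u}\|e^{uL}y\|$. In this norm $\|T_t\|_*\le(t/(t-1))^\omega$. The numbers $a_t=t^{-\omega}(\|y_t\|_*+\|z_t\|_*)$ thus obey
$$a_t\le(1+Ct^{-1-\delta})a_{t-1}+Ct^{-1-\omega},$$
so they are bounded. Hence both errors in (14) are $O(t^{\omega-1-\delta})$, and
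$$y_t-F_tR_t=O(t^{\omega-\delta}),\qquad z_t-F_tG_t=O(t^{\omega-\delta}).\tag{15}$$

*The case $\sigma\le0$.* Here $\omega=\delta/2$, so the errors in (14) are summable and those in (15) tend to zero. The definition of $Y$ gives
$$Y(\log t)=T_t\,Y(\log(t-1))+b^*/t+O(t^{-2}).$$
By iteration, each of the sequences $y_t-Y(\log t)$ and $z_t$ has the form
$$\sum_{\tau=1}^t(t/\tau)^L\varepsilon_\tau,\qquad\text{with }\sum_\tau\|\varepsilon_\tau\|<\infty.\tag{16}$$

Every nonzero eigenvalue of $L$ has negative real part. By the Jordan form, there is a polynomial $p_i$ with $Y_i(u)=p_i(u)+o(1)$ and $Y_i'(u)=p_i'(u)+o(1)$. This polynomial is nonzero because $Y_i$ is positive and increasing on $(0,\infty)$. Hence $Y_i'(u+1)=o(Y_i(u))$. Since $\mathbf 1\le Ce^Lb^*$, we get
$$[e^{uL}\mathbf 1]_i\le CY_i'(u+1)=o(Y_i(u))\qquad(u\to\infty).$$
As $Y_i$ is increasing, the ratio $[(t/\tau)^L\mathbf 1]_i/Y_i(\log t)$ is bounded over $t\ge2$ and $1\le\tau\le t$. It also tends to zero for each fixed $\tau$. By dominated convergence, the $i$-th entry of (16) is $o(Y_i(\log t))$. With (15), this yields
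$$R_{i,t}\sim t^{h_i}Y_i(\log t),\qquad G_{i,t}=o(R_{i,t}).$$
In particular, $r_t\to\infty$.

*The case $\sigma>0$.* We have $q^TT_t=(t/(t-1))^\sigma q^T$. By (14), the increments of $t^{-\sigma}q^Ty_t$ are $O(t^{-1-\sigma}+t^{-1-\delta/2})$, and so they are summable. With (15), this gives $q^TF_tR_t=O(t^\sigma)$.

For a matching lower bound on $G_t$, let $J$ be the support of $q$. Obtain $q_t^T$ from $q^T(I+U_t)$ by setting the entries outside $J$ to zero. For large $t$ we have $q/2\le q_t\le2q$. The discarded entries are $O(t^{-\delta})$, and the off-diagonal entries of $N_t$ are $O(1/t)$. Hence (13) gives
$$[q_t^TN_t]_j=\Big(\frac t{t-1}\Big)^\sigma[q_{t-1}]_j+O(t^{-1-\delta})\qquad(j\in J).$$
For $j\notin J$ we have $[q_t^TN_t]_j\ge0=[q_{t-1}]_j$. Thus, for large $t$,
$$q_t^TN_t\ge(1-Ct^{-1-\delta})\Big(\frac t{t-1}\Big)^\sigma q_{t-1}^T .$$
Multiplying by the positive vector $F_{t-1}G_{t-1}$ and iterating gives $q^TF_tG_t\ge t^\sigma/C$. Since $R_t\ge r_tG_t$, the sequence $r_t$ is bounded. Theorem 1 now turns these computations into a finite test.

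**Theorem 4.** *Let $\mathcal G$ be strongly connected, let the states be identifiable, and let the weights satisfy (12). All agents learn if and only if both of the following hold.*

1. *No directed cycle has positive gain.*
2. *For every pair of states, all eigenvalues of $L$ have nonpositive real part.*

*In that case, for every agent and every pair, almost surely*
$$\boldsymbol\phi_{i,t}\sim-\,t^{h_i}\Big[\int_0^{\log t}e^{sL}b^*\,ds\Big]_i .$$
*The bracket is asymptotic to a positive constant times a nonnegative integer power of $\log t$.*

For the common schedule $x_t=c/t$ we have $h=\mathbf 1$, $b^*=b$ and $L=cB-I$. The theorem then gives, almost surely,
$$\frac{\boldsymbol\phi_t}{t}\to-(I-cB)^{-1}b\quad(0<c<1),\qquad\frac{\boldsymbol\phi_t}{t\log t}\to-(\alpha^Tb)\,v\quad(c=1).$$

As a second example, take two agents of whom only the first is informed. Let $w_{21}(t)=c_{21}t^{g-1}$ and $w_{12}(t)=c_{12}t^{-g-1}$, with $g>-1$. Then
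$$L=\begin{pmatrix}-1&c_{12}\\c_{21}&-(1+g)\end{pmatrix},$$
so both agents learn exactly when $c_{12}c_{21}\le1+g$. The spectral radius of $W_t$ equals $\sqrt{c_{12}c_{21}}/t$ for every $g$. For link-dependent weights, the spectral radii alone therefore do not decide learning.

**Concluding Remarks.** Memoryless agents who add their neighbors' log-beliefs can count each signal an unbounded number of times and still learn. For deterministic nonnegative weights, all agents learn exactly when every centrality sequence gives each informed set infinite total weight. On strongly connected networks with identifiable states, this reduces to two series for a common schedule, and to a cycle and eigenvalue test for link-dependent power laws. Double counting can also make confidence grow super-exponentially throughout the network, but only up to the boundary $\sum_t1/f_t=\infty$, and the probability of error then decays subexponentially. The bound (4) holds pathwise, so it also applies to weights that depend on the signals. Our necessity results and the speed limit use deterministic weights, and we make no such claims for adaptive ones.

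## References

Akian, M., Bapat, R., and Gaubert, S. (1998). Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. *C. R. Acad. Sci. Paris, Série I*, 327, 927–932.

Benzaid, Z. and Lutz, D.A. (1987). Asymptotic representation of solutions of perturbed systems of linear difference equations. *Studies in Applied Mathematics*, 77, 195–221.

DeGroot, M.H. (1974). Reaching a consensus. *Journal of the American Statistical Association*, 69, 118–121.

Etemadi, N. (2006). Convergence of weighted averages of random variables revisited. *Proceedings of the American Mathematical Society*, 134, 2739–2744.

Horn, R.A. and Johnson, C.R. (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press.

Jadbabaie, A., Molavi, P., Sandroni, A., and Tahbaz-Salehi, A. (2012). Non-Bayesian social learning. *Games and Economic Behavior*, 76, 210–225.

Kolmogorov, A.N. (1936). Zur Theorie der Markoffschen Ketten. *Mathematische Annalen*, 112, 155–160.

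Lévy, P. (1931). Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Mathematica*, 3, 119–155.

Molavi, P., Tahbaz-Salehi, A., and Jadbabaie, A. (2018). A theory of non-Bayesian social learning. *Econometrica*, 86, 445–490, and online supplement.

Oukaci, S., Rodríguez Farrés, P., and Cerquides, J. (2026). Non-Bayesian social learning with heterogeneous and time-varying aggregation rules. arXiv:2610.13611.

Rahimian, M.A. and Jadbabaie, A. (2015). Learning without recall: A case for log-linear learning. arXiv:1509.08990.

Rahimian, M.A. and Jadbabaie, A. (2016). Bayesian learning without recall. arXiv:1601.06103.

Uribe, C.A. and Jadbabaie, A. (2018). On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs. arXiv:1812.09819.
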